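# The Number of Support Points of an Exact D-Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A D-optimal approximate design for $m$ parameters never needs more than $p=m(m+1)/2$ support points. We ask for the corresponding number for exact designs. It is the number of candidates that survive ideal removal of redundant points, and it has no bound in terms of $m$ alone. Suppose that the log-variances of $N$ arbitrary candidates are perturbed independently, with densities at most $\phi\ge1$. For fixed $m$ and $N\phi\to\infty$, we prove that with high probability the optimal exact designs of all sizes $n$ have at most $(1+o(1))\frac{p-1}{2}\log_2(N\phi)$ support points. This is attained, including the constant, whenever $N$ is at least that large. We also determine the support size in two random models of fixed dimension. For regressors uniform in a ball and $\log^2N\ll n\ll N$, it is asymptotic to $\frac{3(p-1)}{2\pi^2}\log(N/n)$. For Gaussian regressors and $(\log\log N)^2\ll n\ll\log N$, its square, divided by $\frac{p-1}{2}\log(n^{-1}\log N)$, has a gamma limit distribution with shape $p$.

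## 1 Introduction

### 1.1 Optimal designs and their supports

Consider $N$ candidate points with nonzero regressors $f_1,\dots,f_N$ spanning $\mathbb R^m$, where $m\ge2$. An approximate design is a probability vector $w$ on $[N]=\{1,\dots,N\}$. Its information matrix and the criterion of D-optimality are
$$M(w)=\sum_i w_if_if_i^\top,\qquad \Phi(M)=(\det M)^{1/m}.$$
We identify an exact design of size $n\ge m$ with its vector $a\in\mathbb Z_{\ge0}^N$ of replications, where $\sum_i a_i=n$. It is optimal if it maximizes $\Phi(M(a/n))$. The union of the supports of all optimal size-$n$ designs is denoted by $\mathcal S_n^*$. Throughout,
$$p=m(m+1)/2,\qquad d=p-1 .$$

The optimal approximate designs share one information matrix $M_*$. Put
$$v_i^*=f_i^\top M_*^{-1}f_i,\qquad \tilde{\mathcal S}_\infty=\{i:v_i^*=m\},\qquad \mathrm{eff}(a)=\Phi(M(a/n))/\Phi(M_*).$$
The following facts are classical (see Pukelsheim 2006).

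**Proposition 1.** *A nonsingular approximate design $w$ is optimal if and only if $\max_i f_i^\top M^{-1}(w)f_i=m$. Every optimal approximate design is supported in $\tilde{\mathcal S}_\infty$, and one of them has at most $p$ support points.*

Harman and Rosa (2025) showed how to discard candidates that lie outside $\mathcal S_n^*$. Their Theorem 1 and Corollary 1 read as follows.

**Proposition 2 (Augmentation condition).** *If $a^+$ is any size-$n$ design and $i\in\mathcal S_n^*$, then*
$$1-v_i^*/m\le n\,(1-\mathrm{eff}(a^+)).\tag{1}$$
*Moreover, there is a least $n_0\ge m$ such that $\mathcal S_n^*\subseteq\tilde{\mathcal S}_\infty$ for all $n\ge n_0$.*

A removal method that preserves all optimal designs must keep $\mathcal S_n^*$, so it is natural to ask how large this set is. For small $n$, a design has at most $n$ support points. For $n\ge n_0$, the set lies in $\tilde{\mathcal S}_\infty$, which generically has at most $p$ elements. Neither observation gives a useful bound for the intermediate sample sizes.

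### 1.2 Outline of the paper

The aim of this paper is to determine how large $\mathcal S_n^*$ can be, and how large it is for random candidates. The bound $p$ fails even on open sets of models. However, once the variances are slightly perturbed, $\sup_n|\mathcal S_n^*|$ is logarithmic, and we find the best constant.

The closest results we know come from integer linear programming. Eisenbrand and Shmonin (2006) and Aliev et al. (2018) bound the support of some optimal solution by the number of constraints times a logarithm of the size of the integer coefficients. Oertel et al. (2019) study feasible solutions for average right-hand sides. Such bounds depend on the bit length of the data and give nothing for real regressors. We combine the pigeonhole idea of Eisenbrand and Shmonin with a nonlinear version of the isolation argument of Beier and Vöcking (2006).

For random binary programs, integrality gaps of order at most $N^{-1}\log^2N$ were obtained by Lueker (1982), Dyer and Frieze (1989) and Borst et al. (2023). From this work we borrow the strategy of conditioning on the continuous optimum and repairing the rounding error by a random subset sum. Working modulo the lattice of the basic variables goes back to Gomory (1965). To find the support size, we need matching estimates for the existence and nonexistence of such repairs. We are not aware of earlier asymptotics for the support size of exact optimal designs in perturbed or random models.

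Section 2 gives the general bound and shows that it is sharp. Section 3 treats uniform and Gaussian regressors, the latter being the benchmark of Harman and Rosa, and derives consequences for candidate removal. Section 4 concludes. The appendices contain the proofs and a list of notation.

## 2 Support size in perturbed models

### 2.1 Upper bound

Let $g_1,\dots,g_N$ be arbitrary nonzero vectors spanning $\mathbb R^m$, and let
$$f_i=e^{\xi_i/2}g_i,\qquad \xi_1,\dots,\xi_N\ \text{independent, with densities at most }\phi,\quad\phi\ge1.\tag{2}$$
Statistically, the variance of an observation at candidate $i$ is multiplied by $e^{-\xi_i}$. For instance, $\xi_i$ may be uniform on $[0,1/\phi]$.

Very large sample sizes are handled by (1) and a standard rounding estimate.

**Lemma 1.** *For $n\ge2pm$, some size-$n$ design supported in $\tilde{\mathcal S}_\infty$ has efficiency at least $1-p^2m/n^2$.*

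For the other sample sizes, we show that an optimal design with a large support has an almost equally good competitor. The competitor gains faster from an increase of one $\xi_i$. Write
$$F_a(\xi)=\log\det\sum_i a_ie^{\xi_i}g_ig_i^\top,\qquad \partial_i=\partial/\partial\xi_i .$$

**Lemma 2.** *Let $k$ be a positive integer with $\epsilon_0:=300k^{9/2}2^{-k/d}\le1/16$. Let $a$ be an optimal design of size $n\le2^k$ with at least $k$ support points. Then there are a size-$n$ design $a'$, an index $i$ and a number $J\in\{1,2,4,\dots\}$, $J\le n$, such that*
$$F_{a'}\ge F_a-\Big(\frac{2\epsilon_0m}{Jn}\Big)^2,\qquad 0\le\partial_iF_a\le\frac{8J^2m}{n},\qquad \partial_iF_{a'}\ge\partial_iF_a+\frac m{4n}.$$

For given $n$, $i$ and $J$, such a near tie has probability $O(\phi\epsilon_0^2m/n)$. The factor $1/n$ makes it cheap to sum over sample sizes, and we obtain:

**Theorem 1.** *There is an absolute constant $C$ such that, in every model (2) and for every positive integer $k$,*
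$$\mathbb P\Big(\sup_{n\ge m}|\mathcal S_n^*|\ge k\Big)\le CN\phi\,k^{12}\,4^{-k/d}.$$
*Almost surely, all optimal designs of the same size have the same support.*

Thus $\sup_n|\mathcal S^*_n|=O(m^2\log(mN\phi))$ with probability at least $1-1/(N\phi)$, in every dimension. For fixed $m$ and $\eta>0$, the probability that it exceeds $(1+\eta)\frac d2\log_2(N\phi)$ tends to zero as $N\phi\to\infty$.

### 2.2 Sharpness

We first split the loss of efficiency into two parts. One is paid for using points inside an ellipsoid, and the other for an imbalance of directions. Let $\mathbb V$ be the $d$-dimensional space of traceless symmetric matrices with the Frobenius norm. For a unit vector $u$, put $q(u)=muu^\top-I\in\mathbb V$.

**Lemma 3.** *Let the regressors be $\sqrt{m(1-\delta_i)}\,u_i$, where $\|u_i\|=1$ and $0\le\delta_i<1$. For a size-$n$ design $a$, put*
$$\Delta(a)=\sum_i a_i\delta_i,\qquad R(a)=\sum_i a_i(1-\delta_i)q(u_i),\qquad G(a)=n\big(1-\Phi(M(a/n))\big).$$
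*There are $c,C>0$, depending only on $m$, such that $G\ge\Delta+c\|R\|^2/n$. If $\Delta\le n/2$, then also $G\le\Delta+C\|R\|^2/n$.*

To force a large support, we place candidates at geometrically decreasing distances from a few base points, along $d$ independent directions in $\mathbb V$. These candidates act as digits. The $\delta_i$ are chosen so that the cheapest way to cancel $R$ uses every digit once.

**Theorem 2.** *Fix $m\ge2$ and $\eta>0$. Let $N\phi\to\infty$, with $\phi\ge1$ and $N\ge\frac d2\log_2(N\phi)$. There are vectors $g_1,\dots,g_N$ and a sample size $n$ such that, for $\xi_i$ uniform on $[0,1/\phi]$,*
$$\mathbb P\Big(|\mathcal S_n^*|\ge(1-\eta)\frac d2\log_2(N\phi)\Big)\to1 .$$

The counterpart of the bound $m(m+1)/2$ for exact designs in perturbed models is therefore asymptotic to
$$\frac{(m-1)(m+2)}4\,\log_2(N\phi).$$

## 3 Random candidate sets

In this section $m$ is fixed and $N\to\infty$. The regressors are independent with one of two laws $\mu$, each of which has an associated scale $\lambda$:

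* **(U)** $\mu$ is uniform on the unit ball, and $\lambda=mN/2$;
* **(G)** $\mu$ is standard Gaussian, and $\lambda=\log N$.

Given the directions of the regressors, both are instances of (2), with $\phi$ depending only on $m$. We consider deterministic sample sizes satisfying
$$n/\log^2\lambda\to\infty,\qquad n/\lambda\to0,\tag{3}$$
and put
$$H=\frac d2\log\frac\lambda n,\qquad \epsilon=\sqrt{n/\lambda}=e^{-H/d}.$$
We write $X\sim_PY$ if $X/Y\to1$ in probability, and $X=\Theta_P(Y)$ if both $X/Y$ and $Y/X$ are bounded in probability.

### 3.1 Reduction to a counting problem

Write $M_*^{-1/2}f_i=\sqrt{m(1-\delta_i)}\,u_i$ with $\|u_i\|=1$. We call $x_i=\lambda\delta_i=\lambda(1-v_i^*/m)$ the *slack* of candidate $i$. Candidates with zero slack are *contact points*, and the others are *interior*. The *interior part* $b$ of a design is its restriction to the interior candidates. Define
$$E(b)=\sum_i b_ix_i,\qquad L(a)=\lambda n(1-\mathrm{eff}(a)),\qquad L^*=\min_aL(a).$$
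Lemma 3 gives
$$E+c\|R\|^2/\epsilon^2\le L\le E+C\|R\|^2/\epsilon^2,\tag{4}$$
where the second inequality requires $E\le\lambda n/2$. Condition (1) becomes $x_i\le L(a^+)$.

Let $\nu(x)=\#\{i:0<x_i\le x\}$, and let
$$\kappa=N\mu\{f:f^\top M_*^{-1}f>m\}.$$
Let $\mathcal U$ be the open set of $p$-tuples of unit vectors for which the matrices $u_ju_j^\top$ form a basis of the symmetric matrices in which $I$ has positive coordinates. Equivalently, the $q(u_j)$ are the vertices of a simplex in $\mathbb V$ with $0$ in its interior. Denote by $U$ the tuple of contact directions, and by $\mathcal F$ the $\sigma$-field generated by $M_*$ and the slacks. Densities of directions refer to the uniform probability measure.

**Lemma 4.** *In both models, with probability tending to one, there are exactly $p$ contact points and $U\in\mathcal U$. Given this event and $\mathcal F$, the tuple $U$ and the interior directions are mutually independent. Moreover:*

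*(a) For each $\eta>0$ there are $K$ and a compact $\mathcal K\subset\mathcal U$ such that, for large $N$, the following hold with probability at least $1-\eta$:*

* *$U\in\mathcal K$, and the conditional density of $U$ is at most $K$;*
* *the conditional density of $u_i$ lies in $[1/K,K]$ whenever $x_i\ge K$;*
* *all positive slacks are at least $1/K$;*
* *for $x\le\sqrt\lambda$, we have $\nu(x)\le Kx$ in (U) and $\nu(x)\le Ke^x$ in (G).*

*(b) Let $\omega\to\infty$ and $\omega'=o(\lambda)$. Uniformly for $\omega\le x\le\omega'$, we have $\nu(x)\sim_Px$ in (U), and*
$$\nu(x)=\kappa\exp\{x+o_P(1)+O_P(x\lambda^{-1}\log\lambda)\}\quad\text{in (G)}.$$

*(c) The variable $\kappa$ converges in distribution to the gamma law with shape $p$ and scale $1$.*

A given interior part can be completed by contact points to a design with $\|R\|\le\epsilon$ with probability of order at most $\epsilon^d=e^{-H}$. The next lemma shows that $e^H$ is essentially the threshold size for a family of interior parts to contain one that can be so completed.

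**Lemma 5.** *Assume (3), and let $\mathcal B$ be an $\mathcal F$-measurable finite family of nonnegative integer vectors indexed by the interior candidates.*

*(a) If $|\mathcal B|H^de^{-H}\to0$ in probability, then with probability tending to one no design with $L\le H^2$ has its interior part in $\mathcal B$.*

*(b) Let $|\mathcal B|e^{-H}\to\infty$ in probability, and let $s\le H^2$ be $\mathcal F$-measurable. Suppose that, with probability tending to one, all $b\in\mathcal B$ satisfy $E(b)\le s$ and are supported in a common set of $e^{o(H)}$ candidates with slacks in $[H^{1/4},H^2]$. Then $L^*\le s+O_P(1)$.*

*(c) The minimum of $L$ over designs supported in $\tilde{\mathcal S}_\infty$ is $\Theta_P(\lambda/n)$.*

It remains to describe a typical member of the $e^H$ interior parts with the smallest values of $E$.

### 3.2 Example 1: Uniform regressors

In model (U), the ordered slacks grow like $1,2,3,\dots$, so an interior part resembles an integer partition. We count these using independent geometric multiplicities, as in Fristedt (1993).

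**Theorem 3.** *In model (U), under (3),*
$$|\mathcal S_n^*|\sim_P\frac{3d}{2\pi^2}\log\frac Nn,\qquad L^*\sim_P\frac{3H^2}{2\pi^2}.$$
*For each fixed $j\ge1$, the proportion of support points of an optimal design that have exactly $j$ replications tends to $1/(j(j+1))$ in probability.*

In particular, about half of the support points carry a single trial, although $n$ may be nearly as large as $N$. The same proportions are known for the multiplicities in a uniformly random partition (Corteel et al. 1999).

### 3.3 Example 2: Gaussian regressors

In model (G), the ordered slacks grow like $\log i$. An interior part now resembles an unordered factorization, and the count has the form found for factorizations by Oppenheim (1927). The support size remains random in the limit.

**Theorem 4.** *In model (G), under (3),*
$$|\mathcal S_n^*|\sim_P\sqrt{\kappa H},\qquad L^*=H-(2+o_P(1))\sqrt{\kappa H}.$$
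*Consequently,*
$$\frac{2\,|\mathcal S_n^*|^2}{d\,\log(n^{-1}\log N)}\ \longrightarrow\ \mathrm{Gamma}(p,1)\quad\text{in distribution}.$$

Since $\kappa$ is a function of $M_*$, the optimal approximate design predicts the support size of the optimal exact design to first order.

### 3.4 Consequences for candidate removal

Let $N_1$ be the number of candidates satisfying (1). In their experiments, Harman and Rosa take for $a^+$ the best design on the approximate support. The smallest possible $N_1$ is obtained when $a^+$ is optimal.

**Corollary 1.** *The threshold $n_0$ of Proposition 2 is $\Theta_P(N)$ in (U) and $\Theta_P(\log N)$ in (G). Under (3), the number $N_1$ behaves as follows.*

| Choice of $a^+$ | Model (U) | Model (G) |
|---|---|---|
| best design on $\tilde{\mathcal S}_\infty$ | $\Theta_P(N/n)$ | $N^{\Theta_P(1/n)}$ |
| optimal design | $(1+o_P(1))\frac{3d^2}{8\pi^2}\log^2(N/n)$ | $(n^{-1}\log N)^{d/2+o_P(1)}$ |

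Improving $a^+$ can therefore change the order of the reduction. For example, in (U) with $n=\lceil\sqrt N\rceil$, it lowers $N_1$ from order $\sqrt N$ to order $\log^2N$.

## 4 Conclusions

After a small perturbation of the variances, only logarithmically many candidates are nonredundant at any given sample size. Theorems 1 and 2 give the best constant in fixed dimension. For regressors uniform in a ball, the logarithmic order is the typical behavior, and the augmentation condition with an optimal $a^+$ keeps about $\frac{\pi^2}{6}|\mathcal S_n^*|^2$ candidates.

These results concern the size of $\mathcal S_n^*$ and do not give a fast method for finding it. The Gaussian limit involves $\log\log N$, so it should not be read as a numerical prediction for candidate sets of practical size. Two questions remain open: the support size in (U) and (G) when $n$ grows more slowly than (3) allows, and the sharp bound when $m$ grows with $N$.

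## Appendix A Proofs

We use twice the following consequence of $\log(1+t)\ge t-t^2$ for $|t|\le1/2$:
$$\log\det(I+X)\ge-\|X\|^2\qquad(X\in\mathbb V,\ \|X\|\le1/2).\tag{5}$$

### Proof of Lemma 1

Take an optimal $w$ with at most $p$ support points. Round each $nw_i$ up or down so that the sum is $n$. For the resulting design, $X=M_*^{-1/2}M(a/n)M_*^{-1/2}-I$ is traceless and $\|X\|\le pm/n$. By (5), $\mathrm{eff}(a)\ge e^{-\|X\|^2/m}\ge1-p^2m/n^2$. ∎

### Proof of Lemma 2

*Leverages.* Put $A=\sum_i a_if_if_i^\top$, $y_i=A^{-1/2}f_i$ and $h_i=\|y_i\|^2$. Then $\partial_iF_a=a_ih_i\le1$ and $\sum_i a_ih_i=m$. Let $h\le1$ be the largest $h_i$ on the support.

Moving one trial from a support point $j$ to $i$ multiplies the determinant by $(1+h_i)(1-h_j)+(y_i^\top y_j)^2$, which must be at most $1$ (cf. Madan et al. 2019). Hence $h_j\ge h/(1+h)\ge h/2$ on the support. It follows that
$$m/n\le h\le2m/n.$$

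*A block of comparable replications.* Label $k$ support points so that $a_1\ge\dots\ge a_k$, and let $s=\lceil\log_2k\rceil$. The assumption on $\epsilon_0$ gives $2^{3(s+1)}\le64k^3<2^{k/d}$. Thus $J_t=a_{3dt+1}$ is defined for $0\le t\le s+1$.

Some $t\le s$ satisfies $J_t\le J_{t+1}^2$. Otherwise $J_s<n^{2^{-s}}\le2$, and then $J_{s+1}<1$. Fix such a $t$, and let $J$ be the power of two with $J\le J_{t+1}<2J$. Then $a_i\ge J$ on the block $3dt<i\le3d(t+1)$, and $a_i\le4J^2$ for $3dt<i\le k$.

*Pigeonhole step.* Consider integer vectors $c$ with entries in $\{0,\dots,J\}$ on the block, in $\{0,1\}$ on the next $k'=k-3d(t+1)$ indices, and zero elsewhere. Their coordinate sums take at most $2kJ$ values, so at least $J^{2d}2^{k'}/(2k)$ of them have the same sum. For these vectors, the traceless parts of $\sum_i c_iy_iy_i^\top$ lie in a ball of radius $kJh$ in $\mathbb V$.

Put $\epsilon_1=\epsilon_0/J$. If these traceless parts were pairwise more than $\epsilon_1h$ apart, comparison of volumes would give
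$$J^{2d}2^{k'}/(2k)\le(1+2kJ/\epsilon_1)^d\le(3kJ^2/\epsilon_0)^d.$$
Since $d\ge2$, this implies $\epsilon_0\le3k\sqrt{2k}\cdot64k^32^{-k/d}<\epsilon_0$, a contradiction.

Subtracting two of the vectors, we obtain $z\ne0$ with $\sum_i z_i=0$, $|z_i|\le a_i$ and
$$Z:=\sum_i z_iy_iy_i^\top=\tau I+Z_0,\qquad Z_0\in\mathbb V,\quad\|Z_0\|\le\epsilon_1h.$$
Choose the sign of $z$ so that $\tau\ge0$, and let $a'=a+z$. By optimality and (5),
$$0\ge F_{a'}-F_a\ge m\log(1+\tau)-\epsilon_1^2h^2.$$
This proves the first inequality of the lemma. It also gives $\tau\le\epsilon_1h$, so $Z\preceq2\epsilon_1hI$.

Take $i$ with $z_i\ge1$. Then $\partial_iF_a\le4J^2h\le8J^2m/n$. Since $(a_i+1)h_i\le2$,
$$\partial_iF_{a'}=a_i'\,y_i^\top(I+Z)^{-1}y_i\ge(a_i+1)h_i(1-2\epsilon_1h)\ge a_ih_i+\frac h2-4\epsilon_1h\ge\partial_iF_a+\frac m{4n}.\qquad∎$$

### Proof of Theorem 1

Let $a,a'$ be nonsingular designs with $a_i>0=a_i'$. Then $F_a$ is strictly increasing in $\xi_i$ and $F_{a'}$ is constant in $\xi_i$, so they are almost surely unequal. There are countably many such pairs, which proves the last assertion.

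By enlarging $C$, we may assume $\epsilon_0\le1/16$. Then $k\ge p$, and $n_1:=4^{k/d}$ satisfies $2p^2m\le n_1\le2^k$.

*Sizes $n\le n_1$.* Fix $n$, $i$, $J$ and all $\xi_j$ with $j\ne i$. For a nonsingular $a$, the function $F_a$ has the form $\log(\alpha+\beta e^{\xi_i})$ with $\alpha,\beta\ge0$, so it is convex in $\xi_i$. Hence $F=\max_aF_a$ is convex as well.

Let $\Omega$ be the set of values of $\xi_i$ for which the inequalities of Lemma 2 hold with some optimal $a$ and some $a'$. Put $t=32\epsilon_0^2m/(J^2n)$. At $\xi_i\in\Omega$, the number $\sigma=\partial_iF_a\in[0,8J^2m/n]$ is a subgradient of $F$. Convexity of $F_{a'}$ gives
$$F(\xi_i+t)\ge F_{a'}(\xi_i)+t\,\partial_iF_{a'}(\xi_i)\ge F(\xi_i)+t\Big(\sigma+\frac m{8n}\Big).$$
Thus every subgradient of $F$ at or beyond $\xi_i+t$ is at least $\sigma+m/(8n)$. An arithmetic progression with step $t$ therefore meets $\Omega$ in at most $64J^2+1$ points. Integrating over its offset, we see that $\Omega$ has Lebesgue measure at most $65J^2t=2080\epsilon_0^2m/n$.

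Now sum over $N$ indices, at most $k+1$ values of $J$, and all $n\le2^k$. The probability that $|\mathcal S_n^*|\ge k$ for some $n\le n_1$ is
$$O(N\phi k^2m\epsilon_0^2)=O(N\phi k^{12}4^{-k/d}).$$

*Sizes $n>n_1$.* By Lemma 1 and (1), every $i\in\mathcal S_n^*$ satisfies
$$\log(v_i^*/m)\in[-2p^2m/n_1,\,0].$$
Choose an optimal approximate design with at most $p$ support points. If $i$ is outside its support, then $M_*$ equals the optimal matrix $M_*^{(i)}$ of the model without candidate $i$. That matrix does not depend on $\xi_i$. Hence $\log(f_i^\top(M_*^{(i)})^{-1}f_i/m)$ lies in the displayed interval with probability at most $2\phi p^2m/n_1$.

Outside an event of probability $2N\phi k^34^{-k/d}$, we therefore have $|\mathcal S_n^*|\le p$ for all $n>n_1$. Finally, $p<k$ because $k>3d$. ∎

### Proof of Lemma 3

On the compact set $\{X\in\mathbb V:I+X\succeq0\}$, the function $1-\Phi(I+X)$ is continuous, and it is positive except at $0$. Near $0$ it equals $\|X\|^2/(2m)+O(\|X\|^3)$. So it lies between two positive multiples of $\|X\|^2$.

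With $t=1-\Delta/n$, we have $M(a/n)=t\,(I+R/(nt))$. Thus $G=\Delta+nt\,[1-\Phi(I+R/(nt))]$, and both bounds follow. ∎

### Proof of Theorem 2

Fix $\rho\in(1/4,1/2)$, and define $\gamma\in(0,1)$ by
$$3\gamma=\frac1{2\rho(1-\rho)}-2.$$
Let $\ell\to\infty$, and put $n=(m+1)d\ell$ and $\alpha=(2\rho^2)^\ell/n^2$. Note that $\alpha2^{-j}\le\rho^{2j}/n^2$ for $j\le\ell$.

*Construction.* Start with the unit vectors $u_0,\dots,u_m$ of a regular simplex. The matrices $q(u_h)$ sum to zero. They are affinely independent, because the Gram matrix of the $u_hu_h^\top$ is nonsingular.

The map $(u_h)\mapsto\sum_hq(u_h)$ is a submersion at this configuration. Indeed, a matrix in $\mathbb V$ orthogonal to the range of its derivative has every $u_h$ as an eigenvector. These vectors span $\mathbb R^m$ and no two are orthogonal, so the matrix is scalar and hence zero. We can therefore choose indices $h(e)$ and skew-symmetric matrices $S_e$, $e\in[d]$, such that
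$$V_e=\frac{\mathrm d}{\mathrm dt}\,q\big(\exp(tS_e)u_{h(e)}\big)\Big|_{t=0}$$
form a basis of $\mathbb V$.

Define regressors as in Lemma 3. The base points have directions $u_h$ and $\delta=0$. For $e\in[d]$ and $\sqrt\ell\le j\le\ell$, the digit $(e,j)$ has direction $\exp(\rho^jS_e)u_{h(e)}$ and $\delta=\alpha2^{-j}$. A cluster consists of a base point and its digits. Let $a^\circ$ put one trial at each digit and $d\ell$ trials in each cluster. It uses all the regressors, and their number is $k=(1+o(1))d\ell$.

As a function of the base directions, $R(a^\circ)/n$ converges in $C^1$ to $\sum_hq(u_h)/(m+1)$. By the submersion property, we can move the base directions by $o(1)$, with the digits following them, so that $R(a^\circ)=0$. Then $G(a^\circ)=\Delta(a^\circ)$. Moving one trial from $u_{h(e)}$ to the digit $(e,j)$ changes $R$ by $\rho^j(V_e+o(1))$, uniformly in $e$ and $j$.

*Optimality.* We claim that, for large $\ell$,
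$$G(a)\ge G(a^\circ)+\gamma\alpha2^{-\ell}\qquad\text{for all }a\ne a^\circ.\tag{6}$$
If the cluster totals of $a$ and $a^\circ$ differ, affine independence gives $\|R(a)\|\ge c-O(n\rho^{\sqrt\ell})$. Then $G(a)\ge c'/n$, whereas the right side of (6) is $O(\alpha)$.

Suppose now that the cluster totals agree and (6) fails. Let $J$ be the smallest level $j$ at which the designs differ. Put $z_{e,i}=a_{(e,J+i)}-1\ge-1$, with $z_{e,i}=0$ beyond level $\ell$, and let $D_e=\sum_{i\ge0}z_{e,i}2^{-i}\ge-2$. Lemma 3 gives
$$\alpha2^{-J}\sum_eD_e+c\|R(a)\|^2/n\le\gamma\alpha2^{-J}.$$
Consequently $\sum_eD_e\le\gamma$, $\sum_{e,i}|z_{e,i}|2^{-i}=O(1)$ and $\|R(a)\|=o(\rho^J)$. Expanding $R(a)$ in the basis $V_e$, we get
$$\sum_{i\ge0}z_{e,i}\rho^i=o(1)\qquad\text{for each }e.\tag{7}$$

Take $e$ with $z_{e,0}\ne0$. If $z_{e,0}\ge1$, the sum in (7) is at least $1-\rho/(1-\rho)>0$, which is impossible. So $z_{e,0}=-1$. The numbers $\omega_i=2^{-i}-\rho^{i-1}/2$ are nonnegative for $i\ge1$, and therefore
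$$D_e=\sum_{i\ge0}z_{e,i}\omega_i+o(1)\ge-\sum_{i\ge0}\omega_i+o(1)=3\gamma+o(1).$$

Fix $i_0$ with $d2^{-i_0}\le\gamma$, and consider any other $e$. If some $z_{e,i}$ with $i\le i_0$ is nonzero, the same argument, started at the first such $i$, gives $D_e>0$. Otherwise $D_e\ge-2^{-i_0}$. Hence $\sum_eD_e\ge2\gamma+o(1)$, a contradiction. This proves (6).

Put $t=\gamma\rho^{2\ell}/n^3$. Since $\Phi(M(a^\circ/n))\le1$, inequality (6) implies
$$\Phi(M(a/n))\le(1-t)\,\Phi(M(a^\circ/n))\qquad(a\ne a^\circ).$$

*Perturbation.* Choose the largest $\ell$ with $n^6\rho^{-2\ell}\le N\phi$. Then
$$k=(1+o(1))\frac{d\log(N\phi)}{2\log(1/\rho)},$$
so eventually $k\le N$. Form $g_1,\dots,g_N$ by repeating each of the $k$ regressors at least $\lfloor N/k\rfloor\ge N/(2n)$ times.

Except with probability at most $n\exp(-t\phi N/(2n))\le ne^{-\gamma n^2/2}$, every regressor has a copy with $\xi_i\ge1/\phi-t$. Using these copies multiplies the criterion value of $a^\circ$ by at least $e^{1/\phi-t}$. No criterion value is multiplied by more than $e^{1/\phi}$. Since $e^{-t}>1-t$, every optimal design reduces to $a^\circ$ when copies are merged. Hence $|\mathcal S_n^*|\ge k$. It remains to take $\rho$ close to $1/2$. ∎

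### Proof of Lemma 4

*The limiting linear program.* Order the regressors by decreasing norm. For statements about distributions, we may couple the samples for all $N$ as follows. The directions $\theta_1,\theta_2,\dots$ are independent and uniform. The norms satisfy $\mu\{\|f\|>\|f_i\|\}=\Gamma_i/\Gamma_{N+1}$, where $\Gamma_i$ are the arrival times of an independent unit Poisson process.

Let $r_N=1$ in (U). In (G), define $r_N$ by $N\mu\{\|f\|>r_N\}=1$, and recall that
$$\mu\{\|f\|^2>y\}\sim c_my^{m/2-1}e^{-y/2},\qquad r_N^2=2\lambda+O(\log\lambda).\tag{8}$$
Almost surely, $t_i^N:=\lambda(r_N^2/\|f_i\|^2-1)$ converges to $t_i=\Gamma_i$ in (U), and to $t_i=\log\Gamma_i$ in (G). For $Q=r_N^{-2}(I+W/\lambda)$, the inequality $f_i^\top Qf_i\le1$ is equivalent to $\theta_i^\top W\theta_i\le t_i^N$.

Consider maximizing $\operatorname{tr}W$ over symmetric $W$ subject to $\theta_i^\top W\theta_i\le t_i$ for all $i$. The matrix $t_1I$ is feasible. Almost surely, $I$ is interior to the cone generated by finitely many $\theta_i\theta_i^\top$. These constraints and $\operatorname{tr}W\ge mt_1$ define a compact set, on which all but finitely many constraints are strictly satisfied. So the program has an optimal basis of $p$ constraints, with solution $W$.

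Almost surely, $I$ is not in the span of any $p-1$ of the $\theta_i\theta_i^\top$, since this would require a nonzero polynomial in the directions to vanish. Hence all multipliers of the basis are positive. All other constraints are almost surely strict, because finite collections of the $t_i$ have densities and are independent of the directions.

Solve the basic equations with $t_i^N$ in place of $t_i$, obtaining $W_N\to W$ and the corresponding $Q$. For large $N$ the other constraints remain strict, since $t_i^N$ is increasing in $i$. Also $Q^{-1}/m$ is a positive combination of the basic $f_jf_j^\top$. Multiplying by $Q$ and taking traces shows that the weights sum to one. By Proposition 1, $M_*=Q^{-1}/m$.

This proves the first assertion. It also shows that $U$ converges to a point of $\mathcal U$, that each slack converges to a finite limit, and that the smallest positive slack has a positive limit.

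*Conditional laws.* Let $\mathcal G_N$ be the event in the first assertion. Return to the unordered sample and fix the contact indices. On $\mathcal G_N$, the sample is parametrized bijectively by $Q\succ0$, by $U\in\mathcal U$, and by $N-p$ points inside the ellipsoid $\mathcal E=\{f:f^\top Qf\le1\}$. The contact points are $Q^{-1/2}u_j$.

The Jacobian of $(Q,U)\mapsto(Q^{-1/2}u_j)_j$ is a constant times
$$(\det Q)^{-(m+1+p)/2}D(U),$$
where $D(U)$ is the absolute determinant of the basis $(u_ju_j^\top)_j$. This follows from the coarea formula applied to the $p$ equations $f_j^\top Qf_j=1$, which are linear in $Q$.

Let $\psi$ be the density of $\mu$. Given $Q$, the interior points are thus independent of $U$ and of each other, with law $\mu(\cdot\mid\mathcal E)$. Given also the slacks, the densities of $U$ and of an interior direction $u_i$ are proportional to
$$\mathbf 1_{\mathcal U}(U)D(U)\prod_j\psi(Q^{-1/2}u_j)\qquad\text{and}\qquad\psi\big(\sqrt{1-x_i/\lambda}\,Q^{-1/2}u_i\big).$$

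In (G), $Q^{-1}=r_N^2I+O_P(1)$, so each factor $\psi$ varies over the sphere by a ratio that is $O_P(1)$.

In (U), the coupling gives $\lambda(1-u^\top Q^{-1}u)\to u^\top Wu$ uniformly in $u$. So $u_i$ is uniform once $x_i>\|W\|+1$. The limit $u^\top Wu$ is positive near the basic directions, where it takes the values $\Gamma_j$. Hence the normalizing integral for the density of $U$ has a positive lower limit. This proves the density bounds in (a).

*The variable $\kappa$.* We follow an argument of Campi and Garatti (2008). Let $\Pi$ be the law of $\mu(\mathcal E^c)$ for a sample of size $p$, restricted to $\mathcal G_p$. For integers $j\ge0$,
$$\mathbb E\big[(1-\kappa/N)^j;\mathcal G_N\big]=\binom Np\int(1-v)^{N+j-p}\,\mathrm d\Pi(v)=\binom Np\binom{N+j}p^{-1}\mathbb P(\mathcal G_{N+j}).$$
Taking $j=\lfloor tN\rfloor$ gives $\mathbb Ee^{-t\kappa}\to(1+t)^{-p}$ for $t>0$, which is (c).

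*The counting function.* Given $Q$ and $\mathcal G_N$, the variable $\nu(x)$ is binomial with mean
$$(1+o_P(1))\big(N\mu(\mathcal E_x^c)-\kappa\big),\qquad\mathcal E_x=\sqrt{1-x/\lambda}\;\mathcal E.$$
Let $x=o(\lambda)$. In (U), computing volumes gives $N\mu(\mathcal E_x^c)=(1+o_P(1))x+O_P(1)$. In (G), applying (8) along each ray gives
$$N\mu(\mathcal E_x^c)=\kappa\exp\{x+o_P(1)+O_P(x\lambda^{-1}\log\lambda)\}.$$

Apply Chebyshev's inequality at the points where the conditional mean equals $K(1+\eta)^j$, $j\ge0$, and use monotonicity between them. Except with probability $O_\eta(1/K)$, the ratio of $\nu(x)$ to its mean is $1+O(\eta)$ wherever the mean is at least $K$. This proves (b). Together with the lower bound on the positive slacks, it also proves the last part of (a). ∎

### Proof of Lemma 5

We work on the events of Lemma 4(a), whose exceptional probability is arbitrarily small. Constants may depend on $K$ and $\mathcal K$. If $E(b)=O(H^2)$, then $|b|:=\sum_ib_i=O(H^2)=o(n)$ by (3).

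*Parts (a) and (c).* We first show that there is $\eta_0>0$ with the following property. For every integer $n'\ge1$, every $Y\in\mathbb V$ with $\|Y\|\le\eta_0n'$, and every $\rho\le\eta_0$, the set
$$\Big\{U\in\mathcal K:\ \Big\|Y+\sum_jc_jq(u_j)\Big\|\le\rho\ \text{ for some }c\in\mathbb Z_{\ge0}^p\text{ with }\sum_jc_j=n'\Big\}\tag{9}$$
has measure $O(\rho^d)$.

Indeed, $t=c/n'$ is the vector of barycentric coordinates of a point within $2\eta_0$ of the origin. For small $\eta_0$, all $t_j$ therefore exceed a positive constant. The map $U\mapsto\sum_jt_jq(u_j)$ is then a submersion on $\mathcal U$. To see this, note that a matrix in $\mathbb V$ orthogonal to the range of the derivative commutes with each $u_ju_j^\top$. It thus commutes with all symmetric matrices, and so is zero.

By compactness in $(t,U)$, the preimage in $\mathcal K$ of a ball of radius $\rho/n'$ has measure $O((\rho/n')^d)$. There are at most $(n'+1)^d$ vectors $c$, which gives the bound for (9).

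By (4), a design with $L\le H^2$ has $E\le H^2$ and $\|R\|=O(\epsilon H)$. Condition on $\mathcal F$ and the interior directions. Apply the bound for (9) with $n'=n-|b|$ and $Y=\sum_ib_i(1-\delta_i)q(u_i)$. Each $b$ is the interior part of such a design with probability $O(H^de^{-H})$, and (a) follows.

Taking $Y=0$ shows that the minimum of $\|R\|$ over designs on the contact points is bounded away from zero in probability. With (4) and Lemma 1, this proves (c).

*Part (b).* Condition on $\mathcal F$ and $U$, and label the contact points $1,\dots,p$. Let $\Lambda$ be the full-rank lattice in $\mathbb V$ generated by the $q(u_j)-q(u_1)$, $j\le p$. Give $\mathbb V/\Lambda$ its uniform probability measure. Let $\mathcal O$ be the ball of radius $\epsilon$ about $-nq(u_1)$ in this torus. Its measure $v$ is of order $e^{-H}$.

For interior $i$, put $Y_i=(1-\delta_i)q(u_i)-q(u_1)$. Suppose that $|b|=o(n)$ and $\sum_ib_iY_i\in\mathcal O$. Then there are integer replications $c_j$ of the contact points, with sum $n-|b|$, for which $\|R\|\le\epsilon$. They are positive, because the $c_j/(n-|b|)$ are the barycentric coordinates of a point of norm $o(1)$. By (4), the resulting design has $L\le E(b)+C$.

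We need a smoothing property. For each $\tau\in(0,1)$ there is $r$ such that the following holds. If $r$ independent directions have densities in $[1/K,K]$ and $|c_i|\ge1/2$, then $\sum_{i\le r}c_iq(u_i)$ has a density on the torus with values in $[1-\tau,1+\tau]$.

To prove it, first take $u$ uniform, and let $\chi(X)=\mathbb E\exp(\mathrm im\,u^\top Xu)$ for $X\in\mathbb V$. We have $|\chi(X)|<1$ for $X\ne0$. Average over rotations in the plane of two extreme eigenvectors of $X$, and use the Bessel bound $|J_0(y)|\le|y|^{-1/2}$. The reciprocal length of the projection of $u$ on that plane is integrable, so $\chi(X)=O(\|X\|^{-1/2})$.

Hence, for a large fixed $r_0$, the nonconstant Fourier coefficients of a sum of $r_0$ terms with uniform directions have absolute sum at most $1/2$. This is uniform in the $c_i$ and in $U\in\mathcal K$. For general directions, the density of such a sum then lies in $[K^{-r_0}/2,\,3K^{r_0}/2]$. Convolutions of densities with these bounds converge uniformly to $1$ at a geometric rate, as one sees by splitting a uniform component off each factor. This proves the smoothing property.

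Applied to $r$ independent copies of one term, the property also shows that a single term falls in a given ball of radius $2\epsilon$ with probability $O(\epsilon^{d/r})=O(e^{-H/r})$.

Now take the $r$ candidates with the smallest slacks above $K$. Their total slack is $O_P(1)$, so with probability tending to one they are not used by $\mathcal B$. Let $V$ be the sum of their $Y_i$, and put
$$X=\#\Big\{b\in\mathcal B:V+\sum_ib_iY_i\in\mathcal O\Big\}.$$
Then $\mathbb EX\ge(1-\tau)v|\mathcal B|$. Integrating over $V$ first, the probability that both $b$ and $b'$ are counted is at most
$$(1+\tau)\,\mathbb E\,\mathrm{vol}\Big(\mathcal O\cap\Big(\mathcal O+\sum_i(b_i-b_i')Y_i\Big)\Big).$$

If $b$ and $b'$ differ in at least $r$ coordinates, this is at most $(1+\tau)^2v^2$. If they are distinct and differ in fewer coordinates, it is $O(ve^{-H/r})$. Each $b$ has only $e^{o(H)}$ such neighbors, because all entries are at most $H^2$. Therefore
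$$\mathbb EX^2\le(1+\tau)^2v^2|\mathcal B|^2+O(v|\mathcal B|).$$
By the Cauchy–Schwarz inequality, $\mathbb P(X>0)\ge(1-\tau)^2/(1+\tau)^2-o(1)$. On $\{X>0\}$, the value $L^*$ exceeds $s$ by at most $C$ plus the total slack of the $r$ added candidates. Since $\tau$ is arbitrary, (b) follows. ∎

### Proof of Theorem 3

For $\beta>0$ and a set of interior candidates, let $\mathbb P_\beta$ make their $b_i$ independent, with $\mathbb P_\beta(b_i\ge j)=e^{-j\beta x_i}$. Thus
$$\mathbb P_\beta(b)=e^{-\beta E(b)}/Z,\qquad Z=\prod_i(1-e^{-\beta x_i})^{-1}.$$
If $s_-\le E\le s_+$ on a family $\mathcal B$ supported in this set, then
$$Ze^{\beta s_-}\mathbb P_\beta(\mathcal B)\le|\mathcal B|\le Ze^{\beta s_+}\mathbb P_\beta(\mathcal B).\tag{10}$$
Let $k_j(b)=\#\{i:b_i\ge j\}$, which is a sum of independent indicators under $\mathbb P_\beta$. In this proof and the next, asymptotic relations hold in probability.

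Put $\zeta=\pi^2/6$ and $T=H/(2\zeta)$. Let $\beta=1/T'$, where $T'$ is a fixed multiple of $T$. Use the candidates with slacks in either $(0,H^2]$ or $[H^{1/4},H^2]$. For smooth, positive, decreasing and integrable $g$, Lemma 4, integration by parts and dominated convergence give
$$\sum_ig(x_i/T')\sim T'\int_0^\infty g(y)\,\mathrm dy.$$
We apply this to $-\log(1-e^{-y})$, $y/(e^y-1)$, $y^2e^y/(e^y-1)^2$ and $e^{-jy}$, and obtain
$$\log Z\sim\zeta T',\qquad\mathbb E_\beta E\sim\zeta T'^2,\qquad\mathrm{Var}_\beta E=O(T^3),\qquad\mathbb E_\beta k_j\sim T'/j.$$

*Existence.* Take $T'=(1+\gamma)T$ with small $\gamma>0$, and use the range $[H^{1/4},H^2]$. The family $\{|E-\mathbb E_\beta E|\le T^{7/4}\}$ has $\mathbb P_\beta$-probability tending to one. By (10), it has $\exp\{(1+\gamma+o(1))H\}$ members. Since $\gamma$ is arbitrary, Lemma 5(b) gives $L^*\le(\zeta+o(1))T^2<H^2$.

*Exclusion.* Take $T'=T$ and the range $(0,H^2]$. By (10), the family $\{E\le(\zeta-\gamma)T^2\}$ has at most $e^{H-\gamma T+o(T)}$ members. Lemma 5(a) excludes it. As $L\ge E$, we get $L^*\sim\zeta T^2=3H^2/(2\pi^2)$.

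Fix $j$ and $\eta>0$. Chernoff's inequality gives $\mathbb P_\beta(|k_j-T/j|>\eta T)\le e^{-cT}$ for some $c=c(j,\eta)>0$. By (10), the family
$$\{E\le(\zeta+c/2)T^2,\ |k_j-T/j|>\eta T\}$$
has at most $e^{H-cT/2+o(T)}$ members, so it is also excluded.

Thus every optimal design has $k_j\sim T/j$. The $p$ contact points are negligible, and by Theorem 1 all optimal designs have the same support. The assertions follow, since $T\sim\frac{3d}{2\pi^2}\log(N/n)$. ∎

### Proof of Theorem 4

Keep the preceding notation, and put $T=\sqrt{H/\kappa}$ and $\bar k=\sqrt{\kappa H}=\kappa T=H/T$.

By Lemma 4 and integration by parts, the sum of $e^{-x_i}$ over the slacks in a unit interval is $\kappa+o(1)$, uniformly within $[H^{1/4},H^2]$. It is $O(1)$ uniformly within $(0,H^2]$. Let $\beta=1+1/T'$ with $T/2\le T'\le2T$. For either of the ranges $(0,H^2]$ and $[H^{1/4},H^{2/3}]$, it follows that, uniformly in $T'$,
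$$\sum_ix_i^re^{-\beta x_i}\sim\kappa\,r!\,T'^{\,r+1},\qquad\sum_ix_i^re^{-2\beta x_i}=O(1)\qquad(r=0,1,2).$$
The positive slacks are bounded away from zero, so
$$\log Z\sim\kappa T',\qquad\mathbb E_\beta k_1\sim\kappa T',\qquad\mathbb E_\beta E\sim\kappa T'^2,\qquad\mathrm{Var}_\beta E=O(H^{3/2}).$$

*Existence.* Use the range $[H^{1/4},H^{2/3}]$. By continuity, we can choose $T'\sim T$ with $\mathbb E_\beta E=H-2H^{4/5}$. The family
$$\mathcal B_0=\{H-3H^{4/5}\le E\le H-H^{4/5}\}$$
then has $\mathbb P_\beta$-probability tending to one.

Fix $\gamma\in(0,1)$ and put $s=H-(2-\gamma)\bar k$. Extend each $b\in\mathcal B_0$ by one trial at a candidate with slack in $(H^{2/3},s-E(b)]$. By Lemma 4(b), there are at least $\frac\kappa2e^{s-E(b)}$ choices. All the extensions are distinct, so their number is at least
$$\frac\kappa2e^s\sum_{b\in\mathcal B_0}e^{-E(b)}=\frac\kappa2e^sZ\,\mathbb E_\beta\big[e^{E/T'};\mathcal B_0\big]=\exp\{H+(\gamma+o(1))\bar k\}.$$
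They use only $\exp(O(H^{4/5}))$ candidates in total. Since $\gamma$ is arbitrary, Lemma 5(b) gives $L^*\le H-(2-o(1))\bar k$.

*Exclusion.* Take $T'=T$ and the range $(0,H^2]$. For fixed $\gamma$ of either sign, (10) shows that a family with $E\le H-(2-\gamma)\bar k$ satisfies
$$|\mathcal B|\le\exp\{H+(\gamma+o(1))\bar k\}\,\mathbb P_\beta(\mathcal B).$$
Note that $H^d=e^{o(\bar k)}$. For $\gamma<0$, Lemma 5(a) therefore gives the matching lower bound on $L^*$.

For $\eta>0$, Chernoff's inequality gives $\mathbb P_\beta(|k_1-\bar k|>\eta\bar k)\le e^{-c\bar k}$ with $c=c(\eta)>0$. Taking $\gamma=c/2$ shows that, with probability tending to one, no optimal design has such a deviation. Hence $|\mathcal S_n^*|\sim\bar k$. The limit law follows from Lemma 4(c). ∎

### Proof of Corollary 1

By Lemma 1, $L^*\le\lambda p^2m/n$ for all $n\ge2pm$. Suppose that all positive slacks are at least $1/K$. Then (1) excludes every interior candidate once $n>Kp^2m\lambda$. Thus $n_0=O_P(\lambda)$.

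For every sequence with $\sqrt\lambda\le n=o(\lambda)$, Theorems 3 and 4 give $|\mathcal S_n^*|>p$ with probability tending to one. So $\mathbb P(n_0\le n)\to0$ for every such sequence, and $\lambda/n_0=O_P(1)$.

Finally, $N_1=p+\nu(L(a^+))$ with probability tending to one. The table follows from Lemma 4(b), combined with Lemma 5(c) for the first row and Theorems 3 and 4 for the second. ∎

## Appendix B Notation

| Symbol | Meaning |
|---|---|
| $N$, $m$, $n$ | numbers of candidates, parameters and trials |
| $p$, $d$ | $m(m+1)/2$ and $p-1$ |
| $a$, $b$ | vector of replications and its interior part |
| $\mathcal S_n^*$, $\tilde{\mathcal S}_\infty$ | union of optimal size-$n$ supports; maximum-variance set |
| $\phi$ | bound on the densities of the perturbations |
| $\mathbb V$, $q(u)$ | traceless symmetric matrices; $muu^\top-I$ |
| $\lambda$, $H$, $\epsilon$ | scale of the random model; $\frac d2\log(\lambda/n)$; $\sqrt{n/\lambda}$ |
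| $x_i$, $\nu$ | slack of a candidate; counting function of positive slacks |
| $E$, $R$, $L$ | total slack, imbalance and scaled efficiency loss |
| $\kappa$ | $N$ times the $\mu$-measure outside the enclosing ellipsoid |

## References

Aliev, I., De Loera, J., Eisenbrand, F., Oertel, T., Weismantel, R. (2018). The support of integer optimal solutions. *SIAM J. Optim.* 28. arXiv:1712.08923.

Beier, R., Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.

Borst, S., Dadush, D., Huiberts, S., Tiwari, S. (2023). On the integrality gap of binary integer programs with Gaussian data. *Math. Program.* 197. arXiv:2012.08346.

Campi, M.C., Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19.

Corteel, S., Pittel, B., Savage, C.D., Wilf, H.S. (1999). On the multiplicity of parts in a random partition. *Random Struct. Algorithms* 14.

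Dyer, M.E., Frieze, A.M. (1989). Probabilistic analysis of the multidimensional knapsack problem. *Math. Oper. Res.* 14.

Eisenbrand, F., Shmonin, G. (2006). Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34.

Fristedt, B. (1993). The structure of random partitions of large integers. *Trans. Amer. Math. Soc.* 337.

Gomory, R.E. (1965). On the relation between integer and noninteger solutions to linear programs. *Proc. Natl. Acad. Sci. USA* 53.

Harman, R., Rosa, S. (2025). Removal of redundant candidate points for the exact D-optimal design problem. arXiv:2509.00719.

Lueker, G.S. (1982). On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability–Computer Science: The Interface*, Vol. 1. Birkhäuser.

Madan, V., Singh, M., Tantipongpipat, U., Xie, W. (2019). Combinatorial algorithms for optimal design. *Proc. COLT*.

Oertel, T., Paat, J., Weismantel, R. (2019). Sparsity of integer solutions in the average case. arXiv:1907.07886.

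Oppenheim, A. (1927). On an arithmetic function (II). *J. London Math. Soc.* 2.

Pukelsheim, F. (2006). *Optimal Design of Experiments*. SIAM.
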